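# Label Noise in SGD Provably Releases Attention and Shortens a Shallow Transformer's Hallucination Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

On a hierarchical classification task, a single-query attention model trained by gradient flow is known to hallucinate for time $\Theta(\log^\gamma(1/p)/p)$, where $p$ is the frequency of the fine-grained cue and $0<\gamma<2$. The logarithmic factor comes from attention concentrating on the coarse cue. We determine how far this law extends to online SGD with batch size one. We assume noiseless tokens, sequence length at least three, small $p$, and any step size $h$ below a fixed inverse power of $\log(1/p)$. With high probability, the plateau lasts for a time (steps multiplied by $h$) of order
$$\frac1p+\min\Big\{\frac{\log^\gamma(1/p)}p,\ \frac{\log^2(1/h)}h\Big\}.$$
Thus the gradient-flow law survives exactly when $h=O(p\log^{2-\gamma}(1/p))$, and the attention penalty disappears once $h=\Omega(p\log^2(1/p))$. The cause is the random fine label on examples that lack the cue, which drives attention off the coarse cue at an explicit time independent of $p$. Replacing those labels by their conditional distribution leaves the population loss unchanged, yet restores the full plateau throughout this range of step sizes.

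## 1 Introduction

A language model hallucinates when it gives an answer that is plausible but wrong. One form of this error has a recognizable place in training: models learn what kind of answer a question calls for well before they learn which answer is right (Nichani et al., 2025; Zucchet et al., 2025).

Anonymous (2026) quantified this delay. In their task, each sequence has a *signal token* that reveals a coarse label, and a fraction $p$ also have a *nuance token* that reveals a fine label. They prove that gradient flow on a shallow transformer leaves the fine label near chance for time $\Theta(\log^\gamma(1/p)/p)$. Rarity explains the factor $1/p$. The logarithmic factor is their central finding: attention settles on the signal and starves the nuance. They leave open whether stochastic updates change this behavior.

Their data model suggests a specific reason why they might. Without a nuance token, the fine label is unpredictable. Along gradient flow, such labels add only a constant to the loss. Under SGD they inject noise that never decays, while the gradient holding attention on the signal tends to zero. We ask which of these two forces wins. For noiseless tokens, sequence length at least three, batch size one, small $p$, and $h\le\log^{-C}(1/p)$, we prove the following.

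- **A four-scalar description of SGD.** Individual updates break the symmetry of the model. Nevertheless, until the fine label is learned, all parameters stay within $h^{1/3}$ of an explicit four-scalar flow with high probability (Theorem 1). This flow penalizes concentrated attention.
- **Matching bounds on the plateau.** We find its length up to constants for every step size in this range (Theorem 2). We also show that soft labels preserve the long plateau. Of two algorithms with identical expected gradients, the one with less variance can therefore hallucinate longer by an unbounded factor.
- **Attention is learned and then unlearned.** For intermediate step sizes, the plateau ends at a time independent of $p$, whose leading constant we compute. For larger step sizes, signal attention rises to nearly one and then falls to an explicit value of at most one half (Theorem 3).

The attention bottleneck thus depends on the optimizer as well as on the data and the architecture. Appendix A discusses earlier work and credits the ideas we use.

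## 2 Problem Settings

**Data.** We use the noiseless distribution of Anonymous (2026). Fix $K,L\ge2$, $M\ge1$ and $T\ge3$. There are orthonormal signal patterns $\mu_1,\dots,\mu_K$, nuance patterns $\nu_1,\dots,\nu_L$ and non-relevant patterns $\xi_1,\dots,\xi_M$. We take them as coordinate vectors.

The label $y=(k,l)$ is uniform on $[K]\times[L]$. With probability $1-p$, the length-$T$ sequence $X$ is *general* and contains one copy of $\mu_k$. Otherwise it is *specified* and contains one copy each of $\mu_k$ and $\nu_l$. All other tokens are independent uniform non-relevant patterns. We write $\mathbb E_g$ and $\mathbb E_s$ for expectations over the two types.

**Model and evaluation.** For $\theta=(W,\mathbf v)$, the model computes
$$\mathbf a=X\,\mathrm{Softmax}(X^\top\mathbf v),\qquad f=W\mathbf a\in\mathbb R^{KL},\qquad q=\mathrm{Softmax}(f).$$
The probability vector $\mathbf a$ lists the attention received by each pattern. The coarse accuracies are $Q_{\mu,g}=\mathbb E_g\sum_jq_{(k,j)}$ and $Q_{\mu,s}=\mathbb E_s\sum_jq_{(k,j)}$. The full-label accuracy is $Q_\nu=\mathbb E_s\,q_y$.

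**Definition 1** (Anonymous, 2026)**.** *Given $\varepsilon>0$, the model **hallucinates** if $Q_{\mu,g},Q_{\mu,s}\ge1-\varepsilon$ and $|Q_\nu-1/L|\le\varepsilon$. It **solves** the task if all three accuracies are at least $1-\varepsilon$.*

**Training.** Let $\ell=-\log q_y$ and $\mathcal L=\mathbb E\ell$. *SGD* uses a fresh example at each step:
$$\theta_{n+1}=\theta_n-h\nabla\ell(\theta_n;X_n,y_n),\qquad\theta_0=0 .$$
Step $n$ occurs at *time* $nh$. *Soft-label SGD* replaces $\ell$ by $\mathbb E[\ell\mid X]$, so its target on a general sequence is uniform over the $L$ compatible labels. Both algorithms have expected gradient $\nabla\mathcal L$.

Throughout,
$$H=\log\frac1p,\qquad\Lambda=\log\frac1h,\qquad\gamma=\frac{2M}{K+M}.$$

## 3 Main Results

We first identify the flow that SGD follows, and then use it to locate the end of the plateau.

### 3.1 A Reduced ODE System for SGD

Let $\Psi(\mathbf v)=\mathbb E_g|\mathbf a|^2$. Set $\kappa=\frac{(1-p)(L-1)}{4L}h$ for SGD and $\kappa=0$ for soft-label SGD. Define
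$$\dot\theta^*=-\nabla(\mathcal L+\kappa\Psi)(\theta^*),\qquad\theta^*(0)=0.\tag{1}$$
The penalty $\Psi$ is invariant under permutations within each pattern group and under a common shift of all query coordinates. Its gradient is therefore tangent to the invariant subspace found by Anonymous (2026, Theorem 1 and Appendix E). On that subspace,
$$W_{(k,l),\mu_j}=w_\mu(\mathbf 1_{j=k}-1/K),\qquad W_{(k,l),\nu_j}=w_\nu(\mathbf 1_{j=l}-1/L),\qquad W\xi_i=0 .$$
The query has sum zero and is constant on each group. Its signal and nuance coordinates exceed its non-relevant coordinates by $v_\mu$ and $v_\nu$.

The *fine margin* $u$ is $w_\nu$ multiplied by the nuance attention. Let $\tau_B$ be the first time at which $u=B$ along (1).

**Theorem 1** (Tracking)**.** *For each $B>0$ there are $p_0,C_0>0$, depending only on $(K,L,M,T,B)$, such that the following holds for either algorithm. If $0<p\le p_0$ and $0<h\le H^{-C_0}$, then $\tau_B<\infty$ and, with probability at least $1-h^{1/20}$,*
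$$|\theta_n-\theta^*(nh)|\le h^{1/3}\qquad\text{whenever }nh\le\tau_B .$$

**Meaning of the penalty.** Random fine labels keep the head fluctuating at scale $\sqrt h$. Diffuse attention averages these fluctuations over several tokens, whereas concentrated attention passes them to the output in full. The term $\kappa\Psi$ is the resulting cost.

### 3.2 SGD Provably Shortens the Plateau

**Theorem 2** (Length of the plateau)**.** *Let $0<\varepsilon<(1-1/L)/2$. There are positive constants $p_0,C_0,\tau_\varepsilon,c_\varepsilon,C_\varepsilon$, depending only on $(K,L,M,T,\varepsilon)$, with the following property. For $0<p\le p_0$ and $0<h\le H^{-C_0}$, put*
$$\mathcal T=\begin{cases}1/p+\min\{H^\gamma/p,\ \Lambda^2/h\}&\text{for SGD},\\ H^\gamma/p&\text{for soft-label SGD}.\end{cases}$$
*There are deterministic times $c_\varepsilon\mathcal T\le\tau_0<\tau_1\le C_\varepsilon\mathcal T$ such that, with probability at least $1-h^{1/20}$:*

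*(i) the model hallucinates at every step with $nh\in[\tau_\varepsilon,\tau_0]$;*

*(ii) the model solves the task at time $\tau_1$.*

For SGD this gives three regimes.

| Step size | Order of the plateau length |
|---|---|
| $h\le pH^{2-\gamma}$ | $H^\gamma/p$, as for gradient flow |
| $pH^{2-\gamma}\le h\le pH^2$ | $\Lambda^2/h$ |
| $pH^2\le h\le H^{-C_0}$ | $1/p$ |

The last two regimes are governed by a release time and a residual attention weight:
$$\tau_*=\frac{L^2(K-1)}{L-1}\cdot\frac{\Lambda^2}{h},\qquad a_*=\frac{M+T-2}{MT+T-2}\in\Big[\frac1T,\frac12\Big].$$

**Theorem 3** (Release of attention)**.** *Consider SGD under the assumptions of Theorem 2. Its constants, and a further constant $C'_\varepsilon$, can be chosen so that the following holds on the same event.*

*(i) If $C'_\varepsilon pH^{2-\gamma}\le h\le pH^2/C'_\varepsilon$, then $(1-\varepsilon)\tau_*\le\tau_0<\tau_1\le(1+\varepsilon)\tau_*$.*

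*(ii) If $h\ge C'_\varepsilon pH^2$, then $C_\varepsilon\tau_*<\tau_1$. In every general sequence, the signal attention is at least $1-\varepsilon$ during $[\tau_\varepsilon,(1-\varepsilon)\tau_*]$, and is within $\varepsilon$ of $a_*$ during $[C_\varepsilon\tau_*,\tau_1]$.*

**Why attention is released.** Informally, while attention is concentrated, $e^{v_\mu}$ is proportional to
$$\frac{L(K-1)}2\log^2t-\frac{L-1}{2L}\,ht .$$
The first term is earned by learning the coarse label. The second is drained by label noise. They cancel at time approximately $\tau_*$. Appendix F proves the corresponding inequalities.

**Comparison with Anonymous (2026).** Their plateau is the first row of the table. Within our setting, Theorem 2 extends its length to SGD for $h=O(pH^{2-\gamma})$ and shows that the extension fails whenever $h/(pH^{2-\gamma})\to\infty$. For example, $h=\sqrt p$ tends to zero but removes the entire attention penalty. The soft-label result identifies the cause: neither discrete steps nor random inputs shorten the plateau in order, but sampling the unanswerable labels does.

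## 4 Limitations and Conclusion

**About the data.** We retain uniform labels and orthonormal patterns, and we do not treat token noise. The parameters $K,L,M,T$ are fixed as $p\to0$.

**About the optimizer.** We do not cover larger batches, adaptive methods, or a step size that stays constant as $p\to0$. We follow SGD until it solves the task, and do not prove that it stays correct forever. We report no experiments. Heuristically, batching divides the noise strength by the batch size. This would put $\tau_*$ near $10^7$ in the simplified-transformer experiments of Anonymous (2026), far beyond their horizon of about $8\times10^4$.

In this model, the examples that cannot reveal the fine label play two roles. Their mean gradient creates the attention bottleneck, and their gradient noise removes it.

## A Related Work

**Hallucination plateaus.** Nichani et al. (2025) prove that an intermediate hallucination stage exists in factual recall. The closest work is Anonymous (2026). From it we take the model, the four-scalar reduction, the coordinate $\chi$, and the first integral of the signal-only flow. Sahasrabudhe (2026) studies gradient noise on a related plateau experimentally. Zucchet et al. (2026) analyze label sampling noise for ambiguous targets in logistic regression.

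**Concentration and dilution of attention.** Varre et al. (2026) and Vashisht & Ramaswamy (2026) show how gradient flow sharpens attention. Chen et al. (2026) find a later dilution phase under gradient flow, driven by trainable embeddings. Our embeddings are fixed, and the release at $\tau_*$ is driven by noise.

**Implicit regularization by label noise.** The principle that label noise penalizes the trace of the Hessian is due to Blanc et al. (2020). It was developed by Damian et al. (2021) and by Li et al. (2022), who build on Katzenberger (1991). Liu et al. (2023) extend it to cross-entropy. Our penalty is an instance of this principle, and our corrected projection is a second-order version of the limit map of Li et al.

The limit theorems of Li et al. and Liu et al. concern a fixed manifold of minimizers and times of order $1/h$. Here the loss has no minimizer, the relevant spectral gap degenerates, and $\tau_B$ can be exponential in a power of $1/h$. We therefore prove tracking directly, using the stability estimates of Appendix D.

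## B Preliminaries and Conventions for Constants

Fix $B>0$. Positive constants $c,C$ depend only on $K,L,M,T,B$, and on any displayed subscript. We write $P$ for a quantity of the form $(H+\Lambda)^C$. All three may change between occurrences. No exponent in $P$ depends on $C_0\ge1$. We choose $C_0$ last, so that every occurrence of $P$ is at most $h^{-1/200}$. Terms $o(1)$ vanish as $p\to0$, uniformly in $h\le H^{-C_0}$.

Along (1), abbreviate $w=w_\mu$, $\omega=w_\nu$ and $v=v_\mu$. The signal attention in a general sequence is $a=e^v/(e^v+T-1)$. In a specified sequence, the signal, nuance and total non-relevant attentions are
$$(a_s,b,c_s)=\frac{(e^v,\ e^{v_\nu},\ T-2)}{e^v+e^{v_\nu}+T-2}.$$
Thus $u=\omega b$. Put
$$r_n(s)=\frac{n-1}{e^s+n-1},\qquad \ell_n=-\log(1-r_n),\qquad r=r_K(wa),\qquad r_s=r_K(wa_s).$$

Let $\pi$ be the empirical distribution of the non-relevant patterns in a general sequence, and let $S=\sum_i\pi_i^2$. Then $\bar S:=\mathbb ES=\frac{M+T-2}{M(T-1)}$, and along (1),
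$$\Psi=\psi(a):=a^2+\bar S(1-a)^2=a_*+\frac{(a-a_*)^2}{1-a_*}.$$
Up to a constant, the objective of (1) is
$$U=(1-p)\ell_K(wa)+p\ell_K(wa_s)+p\ell_L(u)+\kappa\psi(a).$$

The two head directions have squared norms $D_\mu=L(K-1)$ and $D_\nu=K(L-1)$. The inverse Gram matrix of the query directions has diagonal entries $\alpha:=1/K+1/M$ and $1/L+1/M$, and off-diagonal entries $1/M$. Define
$$N=(1-p)wr-\kappa\psi'(a),\qquad J=pu\,r_L(u),\qquad\chi=v_\nu-(1-\gamma/2)v .$$
Differentiating $U$ gives
$$\begin{aligned}
D_\mu\dot w&=(1-p)ar+pa_sr_s,\qquad\qquad D_\nu\dot\omega=pb\,r_L(u),\\
\dot v&=\alpha a(1-a)N-(a_s/K-c_s/M)J+e_\mu,\\
\dot\chi&=\big(\tfrac1L+\tfrac1{K+M}\big)\big((1-b)J-pwa_sb\,r_s\big),
\end{aligned}\tag{2}$$
where $e_\mu=pwa_sr_s\big((1-a_s)/K+c_s/M\big)\ge0$. Both heads are increasing, and $J=D_\nu\omega\dot\omega$.

## C Estimates for the Scalar Flow

Let $\tau=\min\{\tau_B,H^2/p\}$. Integrals without limits are over $[0,\tau]$.

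**Lemma C.1.** *The following hold on $[0,\tau]$.*

*(a) $v\ge-\log M$ and $a,\ a_s,\ 1-b\ge c$.*

*(b) $\log(1+ct)\le w\le C\log(2+t)$ and $\int p(1+w)r_s\le p^c$.*

*(c) $c\omega^2-o(1)\le\chi\le C\omega^2$.*

*(d) $1-a\ge c/(1+w^2)$, $\ b\asymp e^\chi(1-a)^{\gamma/2}$, $\ c_s\le Cb$, and $\omega^2\le C\log H$.*

*Proof.* If $v\le-\log M$, then $a\le1/T\le a_*$, so $N\ge0$. Also $c_s\ge Ma_s$, because $T\ge3$. Hence $\dot v\ge0$ there, which proves the lower bounds on $v$ and $a$.

The inequality $\dot\chi\le CJ$ gives $\chi\le C\omega^2$. If $\omega\le2B$, then $b/a_s=e^{\chi-\gamma v/2}\le C$. If $\omega>2B$, then $b=u/\omega\le1/2$. So $1-b\ge c$ and $a_s\ge(1-b)a\ge c$, proving (a).

Now $ce^{-w}\le\dot w\le Ce^{-cw}$. This gives the bounds on $w$, and then $r_s\le C(1+t)^{-c}$, proving (b). Integrating $\dot\chi$ gives (c).

Choose a constant $v_0\ge0$ such that $v\ge v_0$ implies $a\ge a_*$ and $a_s/K\ge c_s/M$. Let $\tilde v=v-\int_0^te_\mu$, so that $0\le v-\tilde v=o(1)$. When $\tilde v\ge v_0$, equation (2) gives $\frac d{dt}e^{\tilde v}\le Cw\dot w$. Hence $e^v\le C(1+w^2)$. Part (d) now follows from $1-a\asymp e^{-v}$, the identity $b=a_se^{\chi-\gamma v/2}\le1$, the bound $w\le CH$, and (c). ∎

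**Lemma C.2.** *Let $I(t)=p\int_0^t(1-a)^{\gamma/2}$. On $[0,\tau]$ we have $I\le C$ and $\min\{\omega,1\}\le CI$. In particular, $\tau=\tau_B\le CH^\gamma/p$.*

*Proof.* Equation (2) and Lemma C.1(d) give $\dot I\asymp e^{-\chi}\dot\omega$. By Lemma C.1(c),
$$c\int_0^\omega e^{-Cs^2}ds\le I\le C\int_0^\infty e^{-cs^2}ds .$$
Finally, $I(\tau)\ge cp\tau H^{-\gamma}$ and $\gamma<2$. ∎

**Lemma C.3.** $\int a(1-a)|N|\le C\log H$.

*Proof.* The query $v$ stays in the interior of an interval $\mathcal I=[-C,C\log H]$. Regard $N$ as a function of $(w,v)$. It is strictly decreasing in $v$ for $w>0$. Since $\partial_w(wr)=r(1-wa(1-r))$, it is also decreasing in $w$ once $w$ exceeds a constant $w_0$.

The flow reaches $w_0$ in bounded time, which contributes $O(1)$ to the integral. Afterwards, let $\bar v(w)$ be the zero of $N(w,\cdot)$ in $\mathcal I$. If there is none, take the right endpoint when $N>0$ and the left endpoint when $N<0$. Then $\bar v(w(t))$ is monotone and locally Lipschitz, and $N$ has the sign of $\bar v-v$. Almost everywhere,
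$$\frac d{dt}|v-\bar v|\le-\alpha a(1-a)|N|+CJ+e_\mu+|\dot{\bar v}| .$$
Integrate, using $\int J\le C\log H$ and $\int|\dot{\bar v}|\le|\mathcal I|$. ∎

## D Stability in All Parameter Directions

Split $\ell=\ell^F+\ell^C$. On a general sequence, $\ell^C=-\log\sum_jq_{(k,j)}$ is the coarse loss and $\ell^F$ is the conditional fine loss. On a specified sequence, $\ell^C=\ell$. Put $\mathcal F=\mathbb E\ell^F$ and $\mathcal C=\mathbb E\ell^C$.

Fix $t\le\tau_B$ and a direction $\Delta=(Z,z)$, with head part $Z$ and query part $z$. Except in $\psi'$, primes denote derivatives along $\Delta$ at $\theta^*(t)$, for a given sequence. Let $|z|_\circ$ be the norm of the centered restriction of $z$ to the signal and non-relevant patterns. Define
$$\Upsilon[\Delta]=\kappa\psi'(a)\,\mathbb E_g\,a''.$$

**Lemma D.1.** $\nabla^2\Psi[\Delta,\Delta]\ge\psi'(a)\,\mathbb E_g\,a''+c(1-a)^2|z|_\circ^2$.

*Proof.* For an arbitrary query, let $\pi$ be the attention conditioned on the non-relevant patterns, so that $|\mathbf a|^2=a^2+(1-a)^2S$. Let $\bar z$ and $V$ be the mean and variance of $z_{\xi_i}$ under $\pi$, and put $d=z_{\mu_k}-\bar z$. Then
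$$a'=a(1-a)d,\qquad a''=a(1-a)\big((1-2a)d^2-V\big),\tag{3}$$
$$S'=2\sum_i\pi_i^2(z_{\xi_i}-\bar z),\qquad S''=4\sum_i\pi_i^2(z_{\xi_i}-\bar z)^2-2SV .$$
It follows that $\nabla^2\Psi[\Delta,\Delta]-\psi'(a)\mathbb E_ga''$ equals $(1-a)^2$ times
$$\mathbb E_g\Big[2(1+S)a^2d^2-2a(S-\bar S)\big((1-2a)d^2-V\big)-4adS'+S''\Big].$$

Shift $z$ so that $\sum_iz_{\xi_i}=0$. By permutation invariance, this quadratic form is $2(1+\bar S)a^2K^{-1}\sum_kz_{\mu_k}^2$ plus a multiple of $\sum_iz_{\xi_i}^2$. This settles $M=1$. For $M\ge2$, it remains to bound the trace $\Theta$ of the second part from below.

Put $S_3=\sum_i\pi_i^3$. On the centered non-relevant coordinates, the forms $\bar z^2$, $V$, $\bar zS'$ and $S''$ have respective traces
$$S-1/M,\qquad1-S,\qquad2(S_3-S^2),\qquad2S(1-S)-8(S_3-S^2).$$
Hence
$$\Theta=2a^2\mathbb E[(1+S)(S-1/M)]+2\mathbb E[S(1-S)]-4a(1-a)\operatorname{Var}S-8(1-a)\mathbb E[S_3-S^2].$$

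Let $x=1/(T-1)\le1/2$ and $m=1/M\le1/2$. Counting equal pairs and triples of tokens gives
$$\bar S=x+(1-x)m,\qquad\operatorname{Var}S=2x^2(1-x)m(1-m),$$
$$\mathbb E[S_3-S^2]=x(1-x)(1-2x)m(1-m).$$
The first term of $\Theta$ is nonnegative, so
$$\begin{aligned}\Theta&\ge2\bar S(1-\bar S)-3\operatorname{Var}S-8\mathbb E[S_3-S^2]\\&=(1-x)(1-m)\big[2x+m(2-10x+10x^2)\big].\end{aligned}$$
The bracket is at least $m(2-6x+10x^2)>0$. ∎

**Lemma D.2.** *Let $\beta=C\big(a(1-a)|N|+r/(1+w)+pb(1+\omega)+pwr_s\big)$, with $C$ large. Then $\int\beta\le C\log H$, and at $\theta^*(t)$,*
$$\nabla^2\mathcal C[\Delta,\Delta]+r\nabla^2\mathcal F[\Delta,\Delta]+\Upsilon[\Delta]\ge-\beta|\Delta|^2 .$$

*Proof.* The integral bound follows from Lemmas C.1 and C.3, since $r\le C\dot w$ and $pb\le C\dot\omega$.

Given $X$, the second derivative of the expected loss is
$$\operatorname{Var}_q(f')+g\cdot(2Z\mathbf a'+W\mathbf a''),\qquad g=q-\Pr(y=\cdot\mid X).$$

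Consider a general sequence. Here $g\cdot W\mathbf a''=-wra''$ and $|g\cdot Z\mathbf a'|\le Cr(1-a)|Z||z|_\circ$. Splitting the variance according to whether the coarse label is $k$ gives
$$\operatorname{Var}_q(f')\ge(1-r)\operatorname{Var}_{l\sim\mathrm{Unif}}(f'_{(k,l)})+r(1-r)\big(wa'+O(|Z|)\big)^2 .$$
Averaged with weight $1-p$, the first term is $(1-r)\nabla^2\mathcal F[\Delta,\Delta]$.

Sequences with a single non-relevant pattern have positive probability, so (3) gives $\mathbb E_ga'^2\ge c(1-a)^2|z|_\circ^2$. Suppose $w\ge1$. Keeping only a fraction $1/w$ of the second term bounds its mean below by
$$crw(1-a)^2|z|_\circ^2-Cr|Z|^2/w .$$
This absorbs $2g\cdot Z\mathbf a'$ at a further cost $Cr|Z|^2/w$. If $w<1$, that cross term is simply $O(r|\Delta|^2)$.

By (3), the remaining term $-(1-p)wr\,\mathbb E_ga''$ combines with $\Upsilon$ to give
$$-N\,\mathbb E_ga''\ge-Ca(1-a)|N||\Delta|^2 .$$

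On a specified sequence, drop the variance. We have $g\cdot W\mathbf a''=-wr_sa_s''-\omega r_L(u)b''$, with $|a_s''|\le C|z|^2$ and $|b''|\le Cb|z|^2$. Also $|\mathbf a'|\le C(b+c_s)|z|\le Cb|z|$. These give the last two terms of $\beta$. ∎

## E Proof of Theorem 1: Tracking

**Strategy.** Persistent noise comes only from $\ell^F$, and it acts normally to the manifold where $\mathcal F$ is minimal. We separate the normal displacement from a corrected tangential displacement. Both feel restoring forces, which cancel the persistent errors. Lemma D.2 shows that all other errors are amplified by at most $H^C$. We treat SGD first and soft labels in Section E.4.

### E.1 A corrected projection

Decompose $\theta=(\vartheta,\varrho)$ orthogonally, with $\vartheta=(\Phi,\mathbf v^\circ)$. Here $\mathbf v^\circ$ is the centered restriction of $\mathbf v$ to the signal and non-relevant patterns. For each $k$, the matrix $\Phi^k$ has one row for each $j\in\{\mu_k,\xi_1,\dots,\xi_M\}$, namely the centered vector $(W_{(k,l),j})_l$. The centered fine logits of a general sequence are $\varphi=(\Phi^k)^\top\mathbf a$. Thus $\ell^F$ and $\Psi$ depend only on $\vartheta$. Along (1), $\Phi=0$.

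The minimizers of $\mathcal F$ are the points where $\varphi=0$ on every general sequence. They form the manifold
$$\Gamma=\{\Phi^k=\mathbf n_ks_k^\top\text{ for all }k,\ s_k\perp\mathbf 1\},\qquad\mathbf n_k\propto\big(-(T-1)e^{-\mathbf v_{\mu_k}},e^{-\mathbf v_{\xi_1}},\dots,e^{-\mathbf v_{\xi_M}}\big),$$
where $|\mathbf n_k|=1$. Each derivative of $\mathbf n_k$ is bounded uniformly in $\mathbf v$. Therefore the nearest point $\bar\vartheta\in\Gamma$ is a smooth function of $\vartheta$, with bounded derivatives, when $|\Phi|\le c$. Put $\zeta=\vartheta-\bar\vartheta$ and $A=\nabla^2\mathcal F(\bar\vartheta)$, and let $\Pi$ be the tangent projector at $\bar\vartheta$.

From now on, $\Delta=\theta-\theta^*(t)$ and $|\Delta|\le2h^{1/3}$. The matrix $A$ vanishes on tangent vectors. At $\vartheta^*$, the $M$ attention vectors $a\mu_k+(1-a)\xi_i$ span $\mathbf n_k^\perp$, and their Gram matrix is at least $(1-a)^2I$. By Lemma C.1 and perturbation, $A\succeq1/P$ on the normal space throughout this neighborhood.

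On $\Gamma$, each $\ell^F$ is constant, so its gradient is normal. Because the fine label is uniform, on $\Gamma$ we also have
$$\mathbb E\,\nabla\ell^F\nabla\ell^{F\top}=A=\tfrac{1-p}L\,\mathbb E_g\,\partial\varphi^\top\partial\varphi,$$
$$\tfrac h4\operatorname{tr}A=R:=\kappa\Psi+\tfrac\kappa{L-1}\mathbb E_g|\partial_{\mathbf v}\varphi|^2 .$$
The last formula defines $R$ off $\Gamma$ as well. Its second term is quadratic in $\Phi$, so $\nabla R(\vartheta^*)=\kappa\nabla\Psi$, which is tangent. For $\Phi^k=\mathbf n_ks_k^\top$ at the reference query, $|\partial_{\mathbf v_{\mu_k}}\varphi|\ge c(1-a)|s_k|$. Together with Lemma D.1, this gives
$$\nabla^2R(\vartheta^*)[\mathbf e,\mathbf e]\ge\Upsilon[\mathbf e]+h|\mathbf e|^2/P\qquad\text{for tangent }\mathbf e.\tag{4}$$

Define
$$\Omega(\vartheta)=\bar\vartheta-\frac12\int_0^\infty\Pi\,\nabla^3\mathcal F(\bar\vartheta)[e^{-sA}\zeta,e^{-sA}\zeta]\,ds,\qquad\eta=\Omega(\vartheta)-\vartheta^* .$$
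In the integral, $A$ may be replaced by $A+\Pi\succeq1/P$. Hence derivatives of $\Omega$ of any fixed order are at most $P$. On $\Gamma$ we have $\partial\Omega=\Pi$. Moreover,
$$\partial\Omega\,\nabla\mathcal F=O(P|\zeta|^3),\qquad\tfrac h2\,\partial^2\Omega(\bar\vartheta)[A]=-\Pi\nabla R(\bar\vartheta).\tag{5}$$

For the first identity, expand $\nabla\mathcal F=A\zeta+\frac12\nabla^3\mathcal F[\zeta,\zeta]+O(|\zeta|^3)$. Motion along the normal vector $A\zeta$ fixes $\bar\vartheta$ and changes $\Omega$ at rate $-\frac12\Pi\nabla^3\mathcal F[\zeta,\zeta]$. This cancels the contribution of the quadratic term.

For the second, $\int_0^\infty e^{-sA}Ae^{-sA}ds=(I-\Pi)/2$, so the left side is $-\frac h4\Pi\nabla^3\mathcal F[I-\Pi]$. Differentiating $A\Pi=0$ in a tangent direction $\mathbf e$ gives $\Pi(\partial_{\mathbf e}A)\Pi=0$. We may therefore replace $I-\Pi$ by $I$, obtaining the tangential gradient of $-\frac h4\operatorname{tr}A$.

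### E.2 One step of SGD

Let $\lambda(t)=r+p+\kappa(1-a)|\psi'(a)|$. Appendix C gives $\int\lambda\le P$ and $|\dot\theta^*|\le P\lambda$.

In our neighborhood, the derivatives of $\ell^C$ of orders one to three are $O(Pr)$ on general sequences. Indeed, each derivative with respect to the logits is bounded by a constant times the probability of a wrong coarse label. On specified sequences these derivatives are $O(P)$. Consequently the same derivatives of $\mathcal C$, and the first two moments of $|\nabla\ell^C|$, are $O(P\lambda)$.

Write $g=\nabla_\vartheta\mathcal C(\theta)$ and $g^*=\nabla_\vartheta\mathcal C(\theta^*)$. By symmetry $g^*$ has no $\Phi$ component, so it is tangent at $\vartheta^*$. Let a superscript $+$ denote the next step. Taylor's formula and (5) give
$$\begin{aligned}
h^{-1}\mathbb E[\eta^+-\eta]={}&-(\partial\Omega\,g-g^*)-\big(\Pi\nabla R(\bar\vartheta)-\nabla R(\vartheta^*)\big)\\&+O(P)\big(|\zeta|^3+h|\zeta|+h^2+h\lambda\big),\\
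h^{-1}\mathbb E|\eta^+-\eta|^2\le{}&Ph\big(|\zeta|^2+h^2+\lambda\big).
\end{aligned}\tag{6}$$
Here we used $\mathbb E\nabla_\vartheta\ell\,\nabla_\vartheta\ell^\top=A+O(|\zeta|+P\lambda)$ and $\partial\Omega\nabla\ell^F=O(P|\zeta|)$.

Put $\mathbf e=\bar\vartheta-\vartheta^*=\eta+O(P|\zeta|^2)$. Its normal component at either endpoint is $O(|\mathbf e|^2)$, and $(I-\Pi)\nabla R(\bar\vartheta)=O(h|\mathbf e|)$. All query directions are tangent at $\vartheta^*$, so the query parts of $\mathbf e$, $\eta$ and $\Delta_\vartheta$ agree up to $O(P|\Delta|^2)$. Thus (4) yields
$$\eta\cdot\big(\Pi\nabla R(\bar\vartheta)-\nabla R(\vartheta^*)\big)\ge\Upsilon[\Delta]+h|\eta|^2/P-Ph|\zeta|^2-P\lambda|\Delta|^3.\tag{7}$$

Collect the terms of uncertain sign as
$$\Xi_0=\Delta_\varrho\cdot\big(\nabla_\varrho\mathcal C(\theta)-\nabla_\varrho\mathcal C(\theta^*)\big),$$
$$\Xi_1=\eta\cdot(\partial\Omega\,g-g^*)+\Upsilon[\Delta],\qquad\Xi_2=\zeta\cdot g+rA[\zeta,\zeta].$$
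Tangency of $g^*$ and (3) give
$$|\Xi_1|\le P\lambda|\Delta|(|\eta|+|\Delta|^2),\qquad|\Xi_2|\le P\lambda|\Delta||\zeta|.\tag{8}$$
Their sum satisfies the stronger bound
$$\Xi_0+\Xi_1+\Xi_2\ge-\beta|\Delta|^2-P\lambda|\Delta|^3.\tag{9}$$

To prove (9), write $g=g^*+(g-g^*)$. The coefficient of $g-g^*$ is $\partial\Omega^\top\eta+\zeta=\Delta_\vartheta+O(P|\Delta|^2)$. The terms containing $g^*$ equal half the derivative of
$$|\eta|^2+|\zeta|^2-|\Delta_\vartheta|^2\tag{10}$$
when $\vartheta$ and $\vartheta^*$ are both translated along $g^*$. For every nearby base point in $\{\Phi=0\}\subset\Gamma$, expression (10) vanishes to third order in $\Delta_\vartheta$. So does its derivative with respect to that base point, and these terms are therefore $O(P\lambda|\Delta|^3)$. Up to this error, $\sum_i\Xi_i$ is the left side of Lemma D.2, which proves (9).

### E.3 A Lyapunov function

Set $(\sigma_1^2,\epsilon_1)=(h^{0.86},h^{0.88})$ and $(\sigma_2^2,\epsilon_2)=(h^{0.96},h^{0.98})$. Define
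$$G_i(s)=\epsilon_i\log\big(e^{s/\epsilon_i}+e^{\sigma_i^2/\epsilon_i}\big),\qquad\mathcal V=|\Delta_\varrho|^2+G_1(|\eta|^2)+G_2(|\zeta|^2).$$
Each $G_i$ is a smooth upper approximation of $\max\{s,\sigma_i^2\}$. Since (10) is $O(P|\Delta|^3)$, we have $|\Delta|^2\le2\mathcal V$. For $|d|\le\epsilon_i$,
$$G_i(s+d)-G_i(s)\le\epsilon_iG_i'(s)(e^{d/\epsilon_i}-1)\le G_i'(s)(d+d^2/\epsilon_i).\tag{11}$$
Moreover, $G_i'(s)\le ph$ for $s\le\sigma_i^2/2$, and $1-G_i'(s)\le ph$ for $s\ge4\sigma_i^2$. Both bounds follow from $\exp(-h^{-0.02}/2)\le ph$.

Let $d_0,d_1,d_2$ be the one-step increments of $|\Delta_\varrho|^2$, $|\eta|^2$ and $|\zeta|^2$. Each is $O(Ph^{4/3})$, so (11) applies. We have
$$\begin{aligned}
h^{-1}\mathbb Ed_0&\le-2\Xi_0+Ph\lambda,\\
h^{-1}\mathbb E[d_1+d_1^2/\epsilon_1]&\le-2\Xi_1+\big(Ph^{1.88}-h|\eta|^2/P\big)+Ph^{1/3}|\zeta|^2\mathbf 1_{|\zeta|>2\sigma_2}+P\lambda h^{0.78},\\
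h^{-1}\mathbb E[d_2+d_2^2/\epsilon_2]&\le-2\Xi_2+\big(Ph-|\zeta|^2/P\big).
\end{aligned}\tag{12}$$

The first line holds because only $\ell^C$ moves $\varrho$. The third uses $\nabla|\zeta|^2=2\zeta$, the bound $1-r\ge1/K$, the normal spectral gap, and $\mathbb Ed_2^2\le Ph^2(|\zeta|^2+h^2)$.

For the second line, apply (6), (7) and Young's inequality. After spending part of $h|\eta|^2/P$, the errors are at most
$$P|\zeta|^6/h+Ph\big(|\zeta|^2+h^2+\lambda\big)\big(1+|\eta|^2/\epsilon_1\big).$$
The terms containing $\lambda$ are at most $P\lambda h^{0.78}$. If $|\zeta|\le2\sigma_2$, the others are at most $Ph^{1.88}+Ph^{1.08}|\eta|^2$, and the restoring term absorbs the latter summand. If $|\zeta|>2\sigma_2$, they are at most $Ph^{1/3}|\zeta|^2$.

Now add the three lines of (12) with weights $1,G_1',G_2'$.

- Each parenthesized term is positive only when the corresponding squared norm is below $\sigma_i^2/2$. Its weight is then at most $ph\le\lambda h$.
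- When $|\zeta|>2\sigma_2$, we have $G_2'\ge1/2$, so the third line absorbs the indicator term.
- By (8), replacing the weights on $\Xi_1,\Xi_2$ by one costs at most $P\lambda h^{1/3}\sigma_1\le P\lambda h^{0.76}$.

Using (9), we obtain
$$\mathbb E\mathcal V^+\le(1+4h\beta)\mathcal V+h^{7/4}\lambda.\tag{13}$$

Both $\beta$ and $\lambda$ are $P$-Lipschitz functions of $\theta^*$, whose path has length at most $P$. Their Riemann sums therefore differ from their integrals by at most $Ph$. Write $\beta_j,\lambda_j$ for their values at times $jh\le\tau_B$. By (13), the process
$$\mathcal V_n\prod_{j<n}(1+4h\beta_j)^{-1}+h^{7/4}\sum_{j\ge n}\lambda_j,$$
stopped when $|\Delta|$ first exceeds $h^{1/3}$, is a nonnegative supermartingale. It starts below $Ph^{3/4}$. At an exit, $|\Delta|\le2h^{1/3}$ still holds, and the process is at least $H^{-C}h^{2/3}/2$. The exit probability is therefore at most $Ph^{1/12}\le h^{1/20}$.

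### E.4 Soft labels

With soft labels, $\nabla\ell^F$ vanishes on $\Gamma$. Hence $\mathbb E|\nabla\ell|^2\le P(|\zeta|^2+\lambda)$. Take $\kappa=0$ and $\mathcal V=|\Delta_\varrho|^2+|\eta|^2+|\zeta|^2$. Taylor's formula and the first identity in (5) give
$$h^{-1}\mathbb E[\mathcal V^+-\mathcal V]\le-2\sum_i\Xi_i-|\zeta|^2/P+P|\eta||\zeta|^3+Ph(|\zeta|^2+\lambda).$$
The negative term absorbs both errors containing $\zeta$. By (9), inequality (13) holds again, and the same supermartingale completes the proof. ∎

## F Proofs of Theorems 2 and 3

**Strategy.** By Lemma C.2, the plateau ends when $I$ reaches constant order. We show that attention stays concentrated before $\tau_*$ unless the nuance is learned first, and that its time average is bounded away from one afterwards. Theorem 1 then transfers these facts to the iterates.

Let $Y(v)=v+(e^v-1)/(T-1)$, so that $Y'(v)=1/(1-a)$. We use
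$$aN=D_\mu w\dot w-pwa_sr_s-\kappa a\psi'(a),\qquad2-C(1-a)\le a\psi'(a)\le2.\tag{14}$$
For SGD, $2\kappa\tau_*=(1-p)D_\mu\Lambda^2/2$. For soft labels, read $\tau_*=\infty$. Fix $\delta\in(0,1)$.

### F.1 Before the release

**Lemma F.1.** *If $t\le\min\{(1-\delta)\tau_*,c_\delta H^\gamma/p\}$, then $t<\tau_B$ and*
$$1-a\le\frac{C_\delta}{1+w^2},\qquad\omega\le C_\delta\big(\sqrt p+ptH^{-\gamma}\big).$$

*Proof.* Work until $\omega$ reaches a small constant $\omega_\delta<\min\{1,B\}$. Since $u\le\omega$, this happens before $\tau_B$. Put $\hat v=\alpha\int_0^ta(1-a)N$. By (2), $|\hat v-v|\le C\omega_\delta^2+o(1)\le\delta/8$. Thus $(1-a)Y'(\hat v)\in[e^{-\delta/8},e^{\delta/8}]$, and (14) gives
$$Y(\hat v)/\alpha\ge e^{-\delta/8}D_\mu w^2/2-2e^{\delta/8}\kappa t-1 .$$

If $2\kappa t\ge1$, Lemma C.1(b) gives $w\ge\Lambda-C$. So for every $t\le(1-\delta)\tau_*$,
$$2\kappa t\le(1-\delta/2)D_\mu w^2/2+1 .$$
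It follows that $Y(\hat v)\ge c_\delta w^2-C$, which proves the attention bound.

After time $p^{-1/2}$ we have $w\ge cH$. Hence $I(t)\le C_\delta(\sqrt p+ptH^{-\gamma})$, and Lemma C.2 gives the bound on $\omega$. For small enough $c_\delta$ in the statement, this bound prevents $\omega$ from reaching $\omega_\delta$. ∎

### F.2 After the release

**Lemma F.2.** *If $(1+\delta)\tau_*\le t\le\tau_B$, then $\int_0^t(1-a)\ge c_\delta t$. Consequently,*
$$\tau_B\le\max\{(1+\delta)\tau_*,\ C_\delta/p\}.$$

*Proof.* We first establish
$$\kappa\int_0^ta\psi'(a)\le D_\mu w(t)^2/2+C,\tag{15}$$
$$D_\mu\int_0^t(1-a)w\dot w\le C\log H+2\kappa\int_0^t(1-a).\tag{16}$$

For (15), integrate $\dot Y=\dot v/(1-a)$ and use $Y\ge-C$. The term $e_\mu$ contributes $O(H^2p^c)$. The term containing $J$ can be positive only when $v\le v_0$, with $v_0$ as in Lemma C.1. At those times $1-a\ge c$ and $b\ge c$, so $\omega\le C$. Since $J=D_\nu\omega\dot\omega$ and $\omega$ increases, its total positive contribution is $O(1)$. For (16), integrate $\dot v$ itself and use $v,\omega^2\le C\log H$.

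Write $t=s\tau_*$. Note that $\kappa t\ge c\Lambda^2$ and $\log H\le\Lambda$. If $D_\mu w(t)^2/2\le(1-\delta/4)2\kappa t$, the claim follows from (14) and (15).

Otherwise, $w(t)^2\ge(1-\delta/4)(1-p)s\Lambda^2$, whereas $\log t=(1+o(1))\Lambda+\log s$. Since $s\ge1+\delta$, there is $\delta'>0$, depending only on $\delta$, with $w(t)\ge(1+3\delta')\log t$.

Consider the period in which $w$ rises from $\frac{1+2\delta'}{1+3\delta'}w(t)$ to $w(t)$. Whenever $a\ge\frac{1+\delta'}{1+2\delta'}$ during this period, we have $r\le Kt^{-1-\delta'}$. By (2) and Lemma C.1(b), such times contribute only $o(1)$ to the rise. Hence
$$\int_0^t(1-a)w\dot w\ge c_\delta w(t)^2\ge c_\delta\kappa t,$$
and (16) proves the claim.

Finally, $\gamma/2<1$ gives $I(t)\ge c_\delta pt$, while $I\le C$ by Lemma C.2. ∎

**Lemma F.3.** *For SGD, $|a-a_*|\le\delta$ on $[C_\delta\tau_*,\tau_B]$.*

*Proof.* Fix a small $\delta_1>0$ and then a large $s\ge2$. We may assume $s\tau_*\le\tau_B$. Lemma F.2, applied with parameter $1/2$, then gives $p\le C/\tau_*=o(\kappa)$.

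While $a\le a_*-\delta_1$, equation (2) gives $\dot v\ge c\delta_1\kappa-Cp\ge c\delta_1\kappa/2$. Therefore $a\ge a_*-\delta_1$ on $[\tau_*,\tau_B]$.

By (15), the bound $\int_0^tr\le Cw(t)$, and Lemma C.1(b), the average of $r/\kappa+a\psi'(a)$ over $[\tau_*,s\tau_*]$ is at most $C(1+\log^2s)/s\le\delta_1$. So at some time in that interval, $r\le C\delta_1\kappa$ and $|a-a_*|\le C\delta_1$. At that time $U\le\kappa(a_*+C\delta_1)$.

The objective $U$ is nonincreasing and is always at least $\kappa\big(a_*+(a-a_*)^2\big)$. Choose $\delta_1$ with $C\delta_1\le\delta^2$, and set $C_\delta=s$. ∎

### F.3 The accuracy and attention statements

Choose $B$ with $r_L(B)=\varepsilon/4$, which implies $B>1$. Let $\tau_0$ be the first time at which $u=\varepsilon$, and let $\tau_1=h\lfloor\tau_B/h\rfloor$. Since $|\dot u|\le P$, we have $u(\tau_1)=B-o(1)$ and $\tau_0<\tau_1$.

Along (1),
$$Q_{\mu,g}=1-r,\qquad Q_{\mu,s}=1-r_s,\qquad Q_\nu=(1-r_s)(1-r_L(u)).$$
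By Lemma C.1, $r,r_s\le\varepsilon/4$ after a constant time $\tau_\varepsilon$. Also $0\le1-r_L(u)-1/L\le u/4$. Thus the flow satisfies both assertions of Theorem 2 with tolerance $\varepsilon/2+o(1)$. On the event of Theorem 1, the logits and attention weights of the iterates differ from those of the flow by at most $Ph^{1/3}=o(1)$. This proves the accuracy assertions.

Since $u\le\omega$ and $I\le pt$, Lemmas C.2 and F.1 give
$$\tau_0\ge c_\varepsilon\max\big\{1/p,\ \min\{H^\gamma/p,\tau_*\}\big\}.$$
Lemmas C.2 and F.2 give
$$\tau_1\le C_\varepsilon\min\big\{H^\gamma/p,\ \tau_*+1/p\big\}.$$
Both right sides have order $\mathcal T$, for either algorithm. This proves Theorem 2.

In Theorem 3(i), $\Lambda=(1+o(1))H$. For large $C'_\varepsilon$, the quantity $p\tau_*H^{-\gamma}$ is small and $p\tau_*$ is large. Lemmas F.1 and F.2 with $\delta=\varepsilon$ then give $\tau_0\ge(1-\varepsilon)\tau_*$ and $\tau_B\le(1+\varepsilon)\tau_*$.

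In Theorem 3(ii), $\Lambda\le H$, so $p\tau_*\le C/C'_\varepsilon$. Lemma F.1 therefore applies throughout $[0,(1-\varepsilon)\tau_*]$. After enlarging $\tau_\varepsilon$, it gives $1-a\le\varepsilon/2$ on the first stated interval. Lemma F.3 gives $|a-a_*|\le\varepsilon/2$ on the second. Since $\tau_1\ge c_\varepsilon/p$, choosing $C'_\varepsilon$ last ensures $C_\varepsilon\tau_*<\tau_1$. Theorem 1 transfers both attention bounds to SGD. ∎
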